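# Identification and Inference in Sparse Correlated Random Effects Probit Models with Infinitely Many Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many time periods are needed to recover partial effects in a correlated random effects probit model where every unit has its own unknown response function. The conditional mean of this function is expanded in products of functions of each period's covariates. At most $k$ unknown terms are active, and each involves at most $r$ periods. Under normality, the model is identified if and only if $T>\min\{r,\log_2(2k)\}$. This condition does not involve the number of random coefficients, and serial dependence is unrestricted. When the distributions of the heterogeneity and the errors are unknown and vary over time, the threshold doubles, and the factor of two cannot be lowered. For the probit model without period effects, a pooled group Lasso works all the way up to the identification threshold, even when its population design matrix is singular. It estimates the average partial effect function at the rate that would be optimal in a randomized experiment. We also give uniformly valid confidence sets of diameter $O(\sqrt{\log p/n})$ for weighted average effects, where $p$ is the number of candidate controls.

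JEL Classification: C14, C23, C25, C55

Keywords: Nonlinear panel data; Correlated random coefficients; Partial effects; Identification by sparsity; Group Lasso

## 1 Introduction

A binary response panel model in which units differ in how they respond to the covariates can be written as

$$Y_{it}=1\{\delta^0_t(W_{it})+\alpha_i(W_{it})+\upsilon_{it}>0\},\qquad t=1,\dots,T,\quad i=1,\dots,n.\tag{1}$$

Here $W_{it}$ contains $d$ continuous covariates and $\delta_t^0$ is common to all units. The unobserved random function $\alpha_i(\cdot)$ may be correlated with the history $W_i=(W_{i1},\dots,W_{iT})$. A constant $\alpha_i$ gives the usual unobserved effects probit, and an affine $\alpha_i$ gives random slopes. We leave its shape unrestricted, so there are infinitely many random coefficients, while $T$ is fixed.

The correlated random effects (CRE) approach of Mundlak (1978) and Chamberlain (1982) models the mean of the heterogeneity given $W_i$. Wooldridge and Zhu (2020) allow this mean to be an approximately sparse combination of many controls. They argue that CRE methods can accommodate more heterogeneity than fixed effects methods, for which panel length is a binding constraint. They also point to the value of relaxing normality, and to the drawbacks of doing so through exchangeability. Their theory covers a normal scalar effect and assumes a nonsingular design matrix.

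With heterogeneous responses, nonsingularity can fail. The controls must be interacted with the current covariate value $x$, which is itself part of the history $w$. For example,

$$\prod_{t=1}^T(w_{t1}-x_1)\tag{2}$$

vanishes at every observed pair $(x,w)=(W_{it},W_i)$. Adding it to the index changes the partial effects and leaves the data unchanged. Sparsity must therefore deliver identification as well as regularization.

Our main contribution is to determine when it does. Suppose at most $k$ controls are active and each involves at most $r$ periods. Put

$$\ell=\min\{r,\log_2(2k)\},\qquad \ell'=\min\{r,\lfloor\log_2(k+2)\rfloor-1\}.$$

Either $k$ or $r$ may be infinite. For polynomial controls of arbitrary degree, we prove the following order conditions.

| Model | Identified if | Not identified if |
|---|---|---|
| Normal heterogeneity and errors | $T>\ell$ | $T\le\ell$ |
| Unknown, period-specific distributions | $T>2\ell$ | $T\le2\ell'$ |
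| Unknown analytic function of $q$ indices | $T>2q\ell$ | $T\le q\ell'$ |

The second row uses a relevance condition on observed conditional means. With no sparsity at all, the exact requirement is $r+1$ periods under normality and $2r+1$ without it. With no bound on $r$, the required number of periods is logarithmic in $k$. We then show that a convex estimator attains the threshold in the first row, and we use it to construct confidence sets.

Several of our tools come from elsewhere.

- Identification through the absence of sparse null vectors is the principle of Donoho and Elad (2003). Kang, Zhang, Cai and Small (2016) use it for invalid instruments.
- The count $2^T$ in Lemma A1 is the minimum distance of a product code (Elias, 1954). Excluding the highest-order interaction is a classical device in capture-recapture analysis (Fienberg, 1972).
- We borrow the use of Jacobian minors of sparse polynomials from polynomial identity testing (Beecken, Mittmann and Saxena, 2013; Agrawal, Saha, Saptharishi and Saxena, 2012).
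- Our Lasso analysis follows the usual route from a null space or compatibility condition (Cohen, Dahmen and DeVore, 2009; Bühlmann and van de Geer, 2011). The new step is to prove that condition at the exact threshold, with constants independent of the number of controls.

Section 2 states the models and Section 3 describes the procedure. Section 4 gives the results and compares them with earlier work. Section 5 illustrates the order conditions and Section 6 concludes. Proofs are in Sections A and B.

**Notation.** Covariates take values in a bounded open box $\mathcal X\subset\mathbb R^d$. The uniform distribution on $\mathcal X$ is $\nu$, and $\|\cdot\|$ is the $L^2(\nu)$ norm. We write $\partial_1=\partial/\partial x_1$, and $\Phi,\phi$ for the standard normal c.d.f. and density. For $j\in\{0,\dots,N\}^T$, the *order* $|j|$ is the number of nonzero coordinates. A *$t$-line* is the set of indices obtained by varying $j_t$ with the other coordinates fixed. Given $x$, *face $t$* is $\{w\in\mathcal X^T:w_t=x\}$. For an array $\mu$, $\mu(S)=\sum_{j\in S}\mu_j$. Positive constants $c,C$ may change between displays.

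## 2 Correlated random effects with heterogeneous responses

Let $Y_{it}(x)$ be the outcome in (1) when the argument $W_{it}$ is set to $x$. Define

$$m_t(x,w)=E[Y_{it}(x)\mid W_i=w].$$

The average structural function, the average partial effect and the local average response are

$$\mathrm{ASF}_t(x)=E\,m_t(x,W_i),\qquad \mathrm{APE}_t(x)=\partial_1\mathrm{ASF}_t(x),\qquad \mathrm{LAR}_t(w)=\partial_1m_t(x,w)\big|_{x=w_t}.$$

The effect studied by Wooldridge and Zhu is the average of $\mathrm{LAR}_t(W_i)$.

Choose functions $\psi_0=1,\psi_1,\dots,\psi_N$ on $\mathcal X$, with $N\ge1$ arbitrarily large. The candidate controls are

$$V_j(w)=\prod_{t=1}^T\psi_{j_t}(w_t),\qquad j\in\{0,\dots,N\}^T.$$

We write $\bar V_j(x)=V_j(x,\dots,x)$. If the $\psi_a$ are monomials, so are the $V_j$. If they are Walsh functions, which are orthonormal step functions with values $\pm1$, then $|V_j|=1$.

**Assumption 2.1.** (i) The draws $(Y_i,W_i)$ are i.i.d., $Y_{it}\in[0,1]$, and $T\ge2$. (ii) $W_i$ has a positive density on $\mathcal X^T$. (iii) $E(Y_{it}\mid W_i=w)=m_t(w_t,w)$. (iv) The $\psi_a$ are bounded, linearly independent in $L^2(\nu)$, and nonzero almost everywhere.

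The CRE specification has function-valued coefficients:

$$\alpha_i(x)=\sum_j\gamma^0_j(x)V_j(W_i)+\eta_i(x).\tag{3}$$

Let $\mathcal P(k,r)$ consist of the functions $P(x,w)=\sum_j\gamma_j(x)V_j(w)$ in which, apart from $\gamma_0$, at most $k\ge1$ coefficient functions are nonzero, each with $|j|\le r$. Neither the active set nor the coefficient functions are known.

The Mundlak and Chamberlain controls have order one, as do unit-specific trends and subperiod averages. Within-unit variances and covariances have order two. A polynomial of degree $r$ in any number of order-one statistics has order at most $r$.

We consider three models. If $\eta_i(x)+\upsilon_{it}$ is $\mathcal N(0,\sigma^2(x))$ given $W_i$, division by $\sigma(x)$ gives

$$m_t(x,w)=\Phi\big(\delta_t(x)+P(x,w)\big),\qquad P\in\mathcal P(k,r).\tag{4}$$

If $\eta_i(x)+\upsilon_{it}$ is only assumed independent of $W_i$, then

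$$m_t(x,w)=F_t\big(x,P(x,w)\big),\qquad P\in\mathcal P(k,r),\tag{5}$$

with unknown $F_1,\dots,F_T$. Finally, the history may affect scale and shape as well as location:

$$m_t(x,w)=F\big(x,P_1(x,w),\dots,P_q(x,w)\big),\qquad P_1,\dots,P_q\in\mathcal P(k,r).\tag{6}$$

The heteroskedastic probit $\Phi(P_1e^{-P_2})$ is an example with $q=2$.

A quantity is *identified* in a model if any two specifications in that model that generate the same law of $(Y_i,W_i)$ agree on it. Our positive results use only conditional means, so they cover fractional outcomes and any serial dependence. Our negative results hold even for binary outcomes with serially independent errors.

## 3 Inference procedure

For estimation we take model (4) without period effects. Thus $m_t=\Phi(h)$ for a single index $h$, and we drop the subscript $t$ on ASF and APE. There are two choices of the set $\mathcal J$ of controls, corresponding to the two ways of satisfying $T>\ell$. Each has its own penalty norms.

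- **Case A.** $\mathcal J=\{j:|j|\le r\}$ with $r<T$, and $\|u\|_{(j)}=(4T)^{|j|}\|u\|$.
- **Case B.** $\mathcal J=\{0,\dots,N\}^T$ with $k<2^{T-1}$, and $\|u\|_{(j)}=\|u\bar V_j\|$.

In both cases $p=|\mathcal J|$ may exceed $n$.

### 3.1 Penalized pooled quasi-maximum likelihood

Fix a smoothness level $s>1$ and divide every side of $\mathcal X$ into the same number of equal pieces. Let $\mathcal G$ be the space of functions that are polynomials of degree less than $s$ on each resulting cell, and let $M=\dim\mathcal G$. Derivatives of such functions are taken cell by cell.

For $g=(g_j)_{j\in\mathcal J}$ write $h_g(x,w)=\sum_jg_j(x)V_j(w)$. Let

$$\varrho(y,u)=-y\log\Phi(u)-(1-y)\log\Phi(-u).$$

The first step is a group Lasso (Yuan and Lin, 2006):

$$\hat\gamma\in\arg\min_{g\in\mathcal G^p}\ \frac1n\sum_{i,t}\varrho\big(Y_{it},h_g(W_{it},W_i)\big)+\lambda_n\sum_{j\ne0}\|g_j\|_{(j)},\tag{7}$$

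subject to $|h_g(W_{it},W_i)|\le B$ for all $i,t$. This is a convex program. We set

$$\widehat{\mathrm{ASF}}(x)=\frac1n\sum_i\Phi\big(h_{\hat\gamma}(x,W_i)\big),\qquad\widehat{\mathrm{APE}}=\partial_1\widehat{\mathrm{ASF}}.$$

### 3.2 Debiasing and confidence sets

Consider $\tau=\int\omega(x)\mathrm{ASF}(x)\,d\nu(x)$ for a known, bounded, nonzero $\omega$. If $\omega=-\partial_1\omega_0$ for a smooth density $\omega_0$ that vanishes on the boundary, then $\tau$ is the $\omega_0$-weighted average of the APE.

Suppose $2n$ units are available and compute $\hat\gamma$ from one half. On the other half define

$$\langle f,f'\rangle_n=\frac1n\sum_{i,t}f(W_{it},W_i)f'(W_{it},W_i),\qquad\Lambda_n(f)=\frac1n\sum_i\int\omega(x)f(x,W_i)\,d\nu(x).$$

We apply the same inner product to arrays such as $(Y_{it})$, and write $\|f\|_n^2=\langle f,f\rangle_n$.

For $U\subseteq\mathcal J\setminus\{0\}$ with $|U|\le2k$, put

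$$\hat h_U=\sum_{j\in U\cup\{0\}}\hat\gamma_jV_j,\qquad\mathcal H_U=\Big\{\sum_{j\in U\cup\{0\}}g_jV_j:g_j\in\mathcal G\Big\}.$$

Let $z_U\in\mathcal H_U$ solve the linear equations

$$\langle z_U,\phi(\hat h_U)f\rangle_n=\Lambda_n\big(\phi(\hat h_U)f\big)\quad\text{for all }f\in\mathcal H_U.\tag{8}$$

Define

$$\hat\tau_U=\Lambda_n\big(\Phi(\hat h_U)\big)+\langle z_U,Y-\Phi(\hat h_U)\rangle_n,\qquad\hat v_U^2=\frac1n\sum_i\Big(\sum_t|z_U(W_{it},W_i)|\Big)^2.$$

For a confidence level $1-\varsigma$, let $\mathcal I_U$ be the interval

$$\hat\tau_U\pm\Big(\hat v_U+2\int|\omega|\,d\nu\Big)\sqrt{\frac{\log(4p^{2k}/\varsigma)}{2n}}.$$

If (8) does not have a unique solution, take $\mathcal I_U=\mathbb R$. The confidence set is

$$\mathrm{CS}=\bigcup_{|S|\le k}\ \bigcap_{|S'|\le k}\mathcal I_{S\cup S'}.\tag{9}$$

The correction (8) is in the spirit of Javanmard and Montanari (2014) and Hirshberg and Wager (2020). Comparing pairs of submodels follows Cai and Low (2004).

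**Some intuition.** For a given $x$, the data reveal $h(x,w)$ only on the $T$ faces, that is, for histories that visit $x$. If $T=2$ and $r=1$, this is enough, because

$$h(x;w_1,w_2)=h(x;x,w_2)+h(x;w_1,x)-h(x;x,x).$$

In general, a function that vanishes on all faces must, like (2), have at least $2^T$ terms, one of which involves every period. When the link is unknown, the data reveal only the level sets of the index on each face. Comparing level sets involves products of derivatives of two indices. This doubles the order and squares the number of terms.

## 4 Theoretical results

### 4.1 Identification under normality

**Theorem 4.1.** Consider model (4) under Assumption 2.1.

(a) If $T>\ell$, then $\delta_t+\gamma_0$ and all $\gamma_j$ with $j\neq0$ are identified almost everywhere. Hence so are $m_t$ and $\mathrm{ASF}_t$. When the coefficients are continuously differentiable, $\mathrm{APE}_t$ and $\mathrm{LAR}_t$ are identified as well.

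(b) Suppose $T\le\ell$, and either $\psi_1(x)=x_1$ or $\psi_1$ is a Walsh function. For every covariate law there are two specifications, with $\delta_t=0$ and smooth coefficients, that generate the same law of $(Y_i,W_i)$ and whose APEs have opposite signs on an open set.

Approximate sparsity gives approximate identification.

**Corollary 4.1.** Let Assumption 2.1 hold with $|\psi_a|=1$ for all $a$. In (4), drop the restrictions on $k$ and $r$. Assume instead that for each $x$ there is a set $S$ with $|S|<2^{T-2}$ and

$$\sum_{j\notin S\cup\{0\}}|\gamma_j(x)|\le\bar\sigma.$$

Then any two observationally equivalent specifications satisfy $|m_t-\tilde m_t|\le2\bar\sigma$ almost everywhere.

Thus, if the $l_1$ error of the best $k$-term approximation is $O(k^{-b})$, the identified set for the ASF has width $O(2^{-bT})$.

### 4.2 Identification without normality

In this subsection the $\psi_a$ are monomials of arbitrary degree, including $x_1$. In model (5), we take the $\gamma_j$ and $F_t$ to be continuously differentiable, with $\partial F_t(x,u)/\partial u>0$.

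Call period $t$ *relevant* if, for almost every $x$, the observed mean $E(Y_{it}\mid W_i=w)$ is not constant on face $t$. This says that the other periods' covariates help to predict $Y_{it}$.

**Theorem 4.2.** Let Assumption 2.1 hold.

(a) In model (5), suppose $T>2\ell$ and period $t$ is relevant. Then $\mathrm{LAR}_t$ is identified, and so is its mean. If the model also requires $F_t(x,\cdot)$ to be real analytic, then $m_t$ is identified.

(b) In model (6) with $F(x,\cdot)$ real analytic on $\mathbb R^q$, $m_t$ is identified almost everywhere if $T>2q\ell$.

(c) If $T\le2\ell'$, then $\mathrm{LAR}_1$ is not identified in model (5), even when all periods are relevant and all links are analytic. If $T\le q\ell'$, then $m_t$ is not identified in model (6), even with analytic $F$.

The first conclusion in (a) needs neither analytic links nor large support. Analyticity holds automatically if $\upsilon_{it}$ is normal and independent of $\eta_i(x)$, whatever the law of $\eta_i(x)$.

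Parts (a) and (c) show that the minimal panel length for (5) is exactly $2r+1$ when $k=\infty$, and is $2\log_2k+O(1)$ when $r=\infty$.

### 4.3 Rates of convergence and coverage

**Assumption 4.1.** Case A or Case B of Section 3 applies. For a constant $B\ge2$:

(i) $m_t=\Phi(h)$ for all $t$, with $|h|\le B-1$;

(ii) the density of $W_i$ with respect to $\nu^{\otimes T}$ lies in $[1/B,B]$;

(iii) $|\psi_a|\le1$, and the Gram matrix of $\psi_0,\dots,\psi_N$ in $L^2(\nu)$ has smallest eigenvalue at least $1/B$;

(iv) in Case B, $|\psi_a|\ge1/B$.

The eigenvalue condition concerns only the one-period basis, which the researcher chooses. Walsh functions satisfy (iii) and (iv) uniformly in $N$, and cosines satisfy (iii). For fixed $N$, rescaled monomials satisfy both when the covariates are bounded away from zero.

**Assumption 4.2.** $k$ is fixed and $h=\sum_{j\in S^*\cup\{0\}}\gamma_jV_j$ for some $S^*\subseteq\mathcal J\setminus\{0\}$ with $|S^*|\le k$. Each $\gamma_j$ has Hölder norm of order $s$ at most $B$.

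Below, $\lambda_n=C_0\sqrt{(M+\log(np))/n}$ for a sufficiently large constant $C_0$.

**Theorem 4.3.** Let Assumptions 2.1 and 4.1 hold.

(a) There are $c,C$, depending only on $(T,\mathcal X,s,B)$, such that the following holds with probability at least $1-2/n$ whenever $k^2M\log(np)\le cn$. For every $g\in\mathcal G^p$ with $\mathrm{err}(g):=\sup|h_g-h|\le1$, and every $S\subseteq\mathcal J\setminus\{0\}$ with $|S|\le k$,

$$\sum_j\|\hat\gamma_j-g_j\|\le C\Big(k\lambda_n+\sum_{j\notin S\cup\{0\}}\|g_j\|+\frac{\mathrm{err}(g)^2}{\lambda_n}\Big).\tag{10}$$

(b) Suppose also that Assumption 4.2 holds, $M\asymp n^{d/(2s+d)}$, and $\log p=o(\min\{M,n/M\})$. Then, uniformly over the model,

$$\|\widehat{\mathrm{ASF}}-\mathrm{ASF}\|=O_P\big(n^{-s/(2s+d)}\big),\qquad\|\widehat{\mathrm{APE}}-\mathrm{APE}\|=O_P\big(n^{-(s-1)/(2s+d)}\big).$$

Both rates are minimax optimal.

Part (a) allows approximate sparsity and, in Case A, growing $k$. The rates in (b) are those of a $d$-dimensional regression with randomly assigned covariates.

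For the full Walsh dictionary the transition is abrupt. The optimal rates hold at $k=2^{T-1}-1$. At $k=2^{T-1}$, Theorem 4.1(b) shows that even the sign of the APE can be unidentified.

**Theorem 4.4.** Let Assumptions 2.1, 4.1 and 4.2 hold with $s>3d/2$. Take $M\asymp n^\beta$ with $d/(2s)<\beta<1/3$, and suppose $\log p=O(M)$. Then

$$\liminf_{n\to\infty}\ \inf\ \Pr(\tau\in\mathrm{CS})\ge1-\varsigma,$$

where the infimum is over all laws satisfying the assumptions. Uniformly over the same laws, with probability tending to one,

$$\operatorname{diam}(\mathrm{CS})\le C\sqrt{\log p/n}.$$

No lower bound on the size of the active coefficients is needed.

### 4.4 Comparison with fixed effects approaches

When the dependence between heterogeneity and covariates is unrestricted, the standard results for linear random coefficient models need at least as many periods as coefficients (Chamberlain, 1992; Graham and Powell, 2012). Botosaru and Powell (2026) allow fewer periods in a linear model under a homogeneity restriction on the conditional moments of the coefficients.

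In nonseparable models, Hoderlein and White (2012) identify effects for units whose covariates do not change. Chernozhukov, Fernández-Val, Hahn and Newey (2013) obtain bounds for discrete covariates. Chernozhukov, Deaner, Gao, Hausman and Newey (2026) estimate effects using series approximations, with growing $T$ when fixed $T$ gives only partial identification.

We restrict the dependence through (3). In return, we obtain point identification for the whole population, with fixed $T$, binary outcomes and infinitely many coefficients.

### 4.5 Comparison with index restrictions

Altonji and Matzkin (2005), Bester and Hansen (2009), and Liu, Poirier and Shiu (2023) assume that the law of the heterogeneity depends on the history through a few statistics. They then use the covariate variation that remains when those statistics are held fixed. The three-period result of Bester and Hansen, whose statistics are unknown, is the closest antecedent of the case $r=1$ of Theorem 4.2(a).

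Our model need not leave any such variation. Take $d=1$ and

$$E[\alpha_i(x)\mid W_i]=\sum_t\gamma_t(x)W_{it},$$

with linearly independent functions $\gamma_t$. The conditional law of $\alpha_i(\cdot)$ then determines the entire history. Yet $r=1$, so two periods suffice under normality and three suffice without it.

Parametric CRE models with random slopes, such as those of Wooldridge (2019), fix a short list of controls in advance. Wooldridge and Zhu (2020) select from a long list but have a scalar effect. To our knowledge, the order conditions above are the first to say how rich the list can be when responses are heterogeneous.

## 5 Implications for a seven-period panel

The school spending panel analyzed by Wooldridge and Zhu has $T=7$. Consider a design of this length in which each district has its own response to spending, enrollment and poverty.

- Under normality, the mean response may depend on any number of controls of order at most six, or on any 63 controls of unrestricted order.
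- With unknown distributions that change from year to year, it may depend on any number of controls of order at most three, given relevance. This includes every cubic polynomial in time averages, trends and the Chamberlain regressors.
- With a common unknown analytic link, location and scale may each depend on any number of order-one controls.

These are statements about identification. We have not re-estimated the application.

## 6 Conclusion and future directions

In the CRE models studied here, panel length limits how the heterogeneity may depend on the covariate history. It does not limit the dimension of the heterogeneity. We have found the exact limit under normality and shown that dropping normality doubles it, up to an additive constant when sparsity is the binding restriction.

The results have limitations. Sparsity is counted in a product dictionary, and the threshold can be lower in other dictionaries. For example, (2) uses only $T$ elementary symmetric polynomials. For models (5) and (6) we prove identification only, and in (6) the necessary and sufficient conditions differ by a constant factor. The estimation theory excludes period effects, and its constants grow with $T$. Finally, (9) enumerates $O(p^{2k})$ supports, so a cheaper confidence set would be useful.

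## A Main proofs

We use one observation repeatedly. Fix $x$ with all $\psi_a(x)\ne0$. On face $t$,

$$\sum_jg_jV_j(w)=\sum_{t\text{-lines }L}\Big(\sum_{j\in L}g_j\psi_{j_t}(x)\Big)\prod_{t'\ne t}\psi_{j_{t'}}(w_{t'}).\tag{11}$$

The last product depends on $j$ only through $L$, and these products are linearly independent. Therefore the left side vanishes almost everywhere on face $t$ if and only if the array $c_j=g_j\bar V_j(x)$ sums to zero on every $t$-line. The arrays $c$ and $g$ have the same support.

**Proof of Theorem 4.1.** (a) Take two observationally equivalent specifications, and denote the differences of their coefficients by $\bar\delta_t$ and $g_j$. By Fubini's theorem, for almost every $x$ and every $t$, the function $\bar\delta_t(x)+\sum_jg_j(x)V_j(w)$ vanishes almost everywhere on face $t$. Fix such an $x$ with all $\psi_a(x)\neq0$, and set $c_j=g_j(x)\bar V_j(x)$.

By (11), $c$ sums to $-\bar\delta_t(x)$ on the $t$-line through the origin and to zero on all other $t$-lines. Adding over the $t$-lines gives $\sum_jc_j=-\bar\delta_t(x)$, so $\bar\delta_t(x)$ does not depend on $t$. Add this common value to $c_0$. All line sums of the resulting array vanish.

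This array has at most $2k+1$ nonzero entries, each of order at most $r$. If it were nonzero, Lemma A1 would give $r\ge T$ and $2k+1\ge2^T$. Since $2^T$ is even, this means $2k\ge2^T$, and hence $\ell\ge T$. The array is therefore zero, which proves (a).

(b) Here $r\ge T$ and $k\ge2^{T-1}$. Let

$$A(x,w)=\prod_t\big(\psi_1(w_t)-\psi_1(x)\big).$$

Split its $2^T$ terms into two equal groups to write $A=A'-A''$ with $A',A''\in\mathcal P(k,r)$.

Let $\pi(x)=EA(x,W_i)$. If $\psi_1=x_1$, then $\pi$ is a polynomial in $x_1$ with leading coefficient $\pm1$. In the Walsh case,

$$|\pi(x)|=2^T\Pr\{\psi_1(W_{it})=-\psi_1(x)\text{ for all }t\}>0.$$

In either case there is a point $x^0$ near which $\psi_1$ is smooth and at which $\pi(x^0)\ne0$.

Choose a smooth $\zeta$ supported near $x^0$, with $\zeta(x^0)=0$ and $\partial_1\zeta(x^0)>0$. Put $b=\frac12E(A'+A'')(x^0,W_i)$. The indices $\zeta(A'-b)$ and $\zeta(A''-b)$ agree whenever $x=w_t$. With $\eta_i=0$ and independent standard normal errors, they generate identical outcomes. Their APEs are continuous, and at $x^0$ they equal

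$$\pm\tfrac12\phi(0)\,\partial_1\zeta(x^0)\,\pi(x^0).$$

Since $\zeta$ can be scaled down, both examples can be placed in any given Hölder ball. □

**Proof of Corollary 4.1.** Construct the array $c$ with zero line sums as in part (a) above, and let $\mu_j=|c_j|$. Let $S_1$ be the union of $\{0\}$ and the sets $S$ of the two specifications. Then $|S_1|<2^{T-1}$ and $\mu(S_1^c)\le2\bar\sigma$. Lemma A2 with $f=1_{S_1}$ gives $\mu(S_1)\le\frac12\sum_j\mu_j$, so $\sum_j\mu_j\le4\bar\sigma$. This sum bounds the difference of the two indices, and $4\phi(0)<2$. □

**Proof of Theorem 4.2.** (a) Let $(F_t,P)$ and $(\tilde F_t,\tilde P)$ be observationally equivalent. By continuity, their observed means agree at every history. Fix an $x$ with nonzero coordinates at which the relevance condition holds. Let $R=(P(x,\cdot),\tilde P(x,\cdot))$.

On each face $t'$ we have $F_{t'}(x,P)=\tilde F_{t'}(x,\tilde P)$. Differentiating along the face shows that the restriction of $R$ to that face has rank at most one. If $R$ had rank two somewhere, Lemma A3 and $T>2\ell$ would give a face on which its restriction attains rank two. Hence $R$ has rank at most one on all of $\mathcal X^T$.

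By relevance, the polynomial $P(x,\cdot)$ is nonconstant on face $t$. Its gradient along that face is therefore nonzero on a dense subset of the face. At a point of this subset, the rank bound makes $\nabla_w\tilde P$ a multiple of $\nabla_wP$.

Put $G=m_t-\tilde m_t$. At such a point, $\nabla_wG$ is also a multiple of $\nabla_wP$. Its components along the face vanish because $G=0$ on the face. The multiple is thus zero, and $\nabla_wG=0$.

Differentiating the identity $G(w_t,w)=0$ in $w_{t1}$ now gives $\partial_1G(x,w)|_{x=w_t}=0$. This holds on a dense set of histories, and so everywhere by continuity. Thus $\mathrm{LAR}_t$ is identified.

If the links are analytic, apply Lemma A4. The restriction of $R$ to face $t$ attains the maximal rank, which is one, so $G(x,\cdot)=0$. Continuity extends this to all $x$.

(b) Let $R=(P_1,\dots,P_q,\tilde P_1,\dots,\tilde P_q)$ collect the indices of two equivalent specifications. For almost every $x$, the difference $m_t-\tilde m_t$ is an analytic function of $R$ that does not depend on $t$. It vanishes almost everywhere, hence everywhere, on each face. The maximal rank of $R$ is at most $2q$. Since $T>2q\ell$, Lemmas A3 and A4 show that the difference is zero.

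(c) For a set $I$ of periods, let $A_I=\prod_{t\in I}(w_{t1}-x_1)$. Suppose $T\le2\ell'$. Split the periods into nonempty sets $I\ni1$ and $I'$, each of size at most $\ell'$. For $b>0$, the index

$$P=bA_I+A_{I'}$$

has order at most $r$ and at most $2(2^{\ell'}-1)\le k$ nonconstant terms.

Let $Y_{it}(x)=1\{P(x,W_i)+\sigma_t\upsilon_{it}>0\}$ with independent standard normal errors, where $\sigma_t=1$ on $I$ and $\sigma_t=b$ on $I'$. The observed outcome is $1\{A_{I'}+\upsilon_{it}>0\}$ for $t\in I$ and $1\{A_I+\upsilon_{it}>0\}$ for $t\in I'$. Every period is relevant, and the law of the data does not depend on $b$. However, evaluating at $x=w_1$,

$$\mathrm{LAR}_1(w)=\phi(A_{I'})\Big(\partial_1A_{I'}-b\prod_{t\in I\setminus\{1\}}(w_{t1}-w_{11})\Big),$$

which depends on $b$ at almost every history.

If $T\le q\ell'$, split the periods into $q$ possibly empty sets of size at most $\ell'$. Use the corresponding products $A_I$ as indices, and take $F(x,u)=\Phi(bu_1\cdots u_q)$ with conditionally independent outcomes. Every observed mean is $1/2$, while $m_t$ depends on $b$. □

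**Proof of Theorem 4.3.** In this proof, $\langle\cdot,\cdot\rangle_n$ refers to the sample used in (7). The norms $\|\cdot\|_{(j)}$ are equivalent to $\|\cdot\|$, with constants depending only on $T$ and $B$.

*Step 1: the design.* Let $\chi$ be an orthonormal basis of $\mathcal G$, written as a column vector. Lemma B3 gives $|\chi(x)|^2\le CM$. For $j,j'\in\mathcal J$, the matrices

$$Z_i=V_j(W_i)V_{j'}(W_i)\sum_t\chi(W_{it})\chi(W_{it})^\top$$

have operator norm at most $CM$. They also satisfy $EZ_i^2\preceq CM\,I$, by the upper bound on the density.

Apply Lemma B2 and a union bound over $(j,j')$. With probability at least $1-1/n$,

$$\big|\langle uV_j,u'V_{j'}\rangle_n-E\langle uV_j,u'V_{j'}\rangle_n\big|\le\kappa_n\|u\|\|u'\|,\qquad\kappa_n=C\sqrt{M\log(np)/n},\tag{12}$$

for all $j,j'$ and all $u,u'\in\mathcal G$. In particular, $\|uV_j\|_n\le C\|u\|$.

For $\Delta\in\mathcal G^p$ put $\mu_j=\|\Delta_j\|_{(j)}$. By (12),

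$$E\|h_\Delta\|_n^2\le\|h_\Delta\|_n^2+C\kappa_n\mu(\mathcal J)^2,$$

where the expectation treats $\Delta$ as fixed. Insert this into Lemma A5. For $c$ small enough, $k\kappa_n$ is small, and we obtain

$$2\mu(S)+\mu_0\le(1-\varepsilon/2)\mu(\mathcal J)+C\sqrt k\,\|h_\Delta\|_n\tag{13}$$

for all $\Delta$ and all $S\subseteq\mathcal J\setminus\{0\}$ with $|S|\le k$.

*Step 2: the score.* Let $\xi_{it}$ be the derivative of $\varrho(Y_{it},\cdot)$ at $h(W_{it},W_i)$. It is bounded and has mean zero given $W_i$. Condition on covariates satisfying (12). For a unit vector $u\in\mathcal G$, apply Lemma B1 to the $n$ independent unit-level sums:

$$\Pr\big(|\langle\xi,uV_j\rangle_n|>y\big)\le2e^{-cny^2}.$$

Take a union bound over $j$ and over a $1/2$-net of the unit sphere with at most $5^M$ points. For $C_0$ large, with conditional probability at least $1-1/n$,

$$|\langle\xi,h_\Delta\rangle_n|\le\tfrac{\varepsilon}{4}\lambda_n\mu(\mathcal J)\quad\text{for all }\Delta.\tag{14}$$

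*Step 3: the bound (10).* The comparison point $g$ is feasible in (7). Set $\Delta=\hat\gamma-g$. On $[-B,B]$, the second derivative of $\varrho(y,\cdot)$ lies between two positive constants, uniformly in $y\in[0,1]$. Compare the objective at $\hat\gamma$ and at $g$, expanding both around $h$:

$$c\|h_{\hat\gamma}-h\|_n^2\le C\,\mathrm{err}(g)^2+|\langle\xi,h_\Delta\rangle_n|+\lambda_n\big[2\mu(S)+\mu_0-\mu(\mathcal J)\big]+C\lambda_n\!\!\sum_{j\notin S\cup\{0\}}\!\!\|g_j\|.$$

Use (13), (14), and $\|h_\Delta\|_n^2\le2\|h_{\hat\gamma}-h\|_n^2+2T\,\mathrm{err}(g)^2$. This gives

$$c\|h_\Delta\|_n^2+\tfrac\varepsilon4\lambda_n\mu(\mathcal J)\le C\,\mathrm{err}(g)^2+C\lambda_n\sqrt k\,\|h_\Delta\|_n+C\lambda_n\!\!\sum_{j\notin S\cup\{0\}}\!\!\|g_j\|.$$

The middle term on the right is at most $c\|h_\Delta\|_n^2+Ck\lambda_n^2$. Dividing by $\lambda_n$ proves (10).

*Step 4: part (b).* Let $g_j$ be the approximation to $\gamma_j$ from Lemma B3, and take $S=S^*$. Then $\mathrm{err}(g)\le CM^{-s/d}$, and $M^{-s/d}\asymp\lambda_n\asymp n^{-s/(2s+d)}$. By (10) and Lemma B3,

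$$\sum_j\|\hat\gamma_j-\gamma_j\|\le C\lambda_n,\qquad\sum_j\|\partial_1\hat\gamma_j-\partial_1\gamma_j\|\le CM^{1/d}\lambda_n.$$

Pointwise, $|\Phi(h_{\hat\gamma})-\Phi(h)|\le|h_{\hat\gamma}-h|$ and

$$|\phi(h_{\hat\gamma})\partial_1h_{\hat\gamma}-\phi(h)\partial_1h|\le|\partial_1h_{\hat\gamma}-\partial_1h|+C|h_{\hat\gamma}-h|.$$

Since $|V_j|\le1$, these differences, averaged over the sampled histories, have $L^2(\nu)$ norms of the stated orders. Replacing the sample average of $\Phi(h)$ or $\phi(h)\partial_1h$ by its expectation adds $O_P(n^{-1/2})$.

For optimality, take independent uniform covariates, independent binary outcomes, and $h=\gamma_0(x)$. This submodel is a binary regression with $nT$ observations, and it contains a Hölder ball of regression functions around $1/2$. Lemma B4 applies. □

**Proof of Theorem 4.4.** Let $g$ be the approximation in Step 4 above. Work on the event that (10) holds on the first half of the sample and (12) holds on the second. Its probability is at least $1-3/n$.

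Here $\lambda_n\asymp\sqrt{M/n}$ and $\mathrm{err}(g)\le CM^{-s/d}=o(n^{-1/2})$. Therefore

$$\sum_j\|\hat\gamma_j-g_j\|\le C\lambda_n,\qquad\sum_j\sup|\hat\gamma_j-g_j|\le C\sqrt M\lambda_n=o(1).\tag{15}$$

In particular, $|\hat h_U|\le C$ and $\phi(\hat h_U)\ge c$ for every $U$.

Split $U$ into two disjoint sets of size at most $k$, and add the two instances of (13). For $\Delta$ supported on $U\cup\{0\}$, the left sides sum to $2\mu(\mathcal J)$. Hence

$$\sum_j\|\Delta_j\|\le C\|h_\Delta\|_n.$$

It follows that (8) has a unique solution. Taking $f=z_U$ in (8) gives $c\|z_U\|_n^2\le C\|z_U\|_n$. Thus $\|z_U\|_n\le C$ and $\hat v_U\le C$ for every $U$.

Two points of CS, arising from sets $S_1$ and $S_2$ in the outer union, both belong to $\mathcal I_{S_1\cup S_2}$. This proves the diameter bound.

For coverage, let $U\supseteq S^*$ and $f=h_g-\hat h_U\in\mathcal H_U$. Write

$$\Phi(h)-\Phi(\hat h_U)=\phi(\hat h_U)f+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C(f^2+M^{-s/d}).$$

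By (8), the terms linear in $f$ cancel, leaving

$$\hat\tau_U-\tau=\big[\Lambda_n(\Phi(h))-\tau\big]+\langle z_U,Y-\Phi(h)\rangle_n+\big[\langle z_U,\mathrm{Rem}\rangle_n-\Lambda_n(\mathrm{Rem})\big].\tag{16}$$

By (12) and (15), we have $\|f\|_n\le C\lambda_n$, $\sup|f|\le C\sqrt M\lambda_n$, and $\sup_w\|f(\cdot,w)\|\le C\lambda_n$. The last bracket is therefore at most

$$C\big(M^{3/2}/n+M^{-s/d}\big)=o(n^{-1/2})$$

in absolute value, uniformly in $U$.

Put $y_n=\sqrt{\log(4p^{2k}/\varsigma)/(2n)}$. By Lemma B1, the first bracket exceeds $y_n\int|\omega|\,d\nu$ in absolute value with probability at most $\varsigma/2$.

Next condition on the first half and on the covariates of the second half. The sum $\sum_tz_U(W_{it},W_i)Y_{it}$ lies in an interval of length $\sum_t|z_U(W_{it},W_i)|$, whatever the serial dependence. By Lemma B1, the middle term of (16) exceeds $y_n\hat v_U$ in absolute value with probability at most $\varsigma/(2p^{2k})$.

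There are at most $p^{2k}$ sets $U$. The remaining $y_n\int|\omega|\,d\nu$ in the half-width absorbs the last bracket for large $n$. So, with probability at least $1-\varsigma-3/n$, we have $\tau\in\mathcal I_{S^*\cup S'}$ for all $S'$, and hence $\tau\in\mathrm{CS}$. □

**Lemma A1.** Let $Z$ be a set of periods. Suppose a nonzero array $c$ sums to zero on every $t$-line for every $t\in Z$. Then its support has at least $2^{|Z|}$ elements and contains an index $j$ with $j_t\ne0$ for all $t\in Z$.

**Proof.** For $t\in Z$, a $t$-line that meets the support meets it at least twice. So at least two slices $\{j_t=a\}$ are nonzero, and each satisfies the hypothesis for $Z\setminus\{t\}$. Induction gives the count.

For the second claim, choose a support point with the largest number of nonzero coordinates in $Z$. If $j_t=0$ for some $t\in Z$, another support point on its $t$-line would have more. □

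**Lemma A2.** Let $\mathcal B$ be a product of $T$ finite sets. Let $(c_j)_{j\in\mathcal B}$ be elements of a normed space, and put $\mu_j=\|c_j\|$. For every $f:\mathcal B\to[0,\infty)$,

$$\sum_jf_j\mu_j\le2^{-T}\Big(\sum_jf_j\Big)\mu(\mathcal B)+\frac{\max f}{2}\sum_L\Big\|\sum_{j\in L}c_j\Big\|,$$

where $L$ runs over the lines of $\mathcal B$ in all $T$ directions.

**Proof.** If $j,j'$ lie on a common $t$-line $L$ with $\mu(L)>0$, set

$$K_t(j,j')=\min\{\mu_{j'}/\mu(L),\,1/2\}.$$

Otherwise set $K_t(j,j')=0$. The rows of $K_t$ sum to at most one.

View $\mu$ as a row vector and let $e_t=\mu-\mu K_t$. For $j$ on the $t$-line $L$, we have $e_t(j)=(\mu_j-\mu(L)/2)_+$. At most one entry on each line is positive. By the triangle inequality, that entry is at most $\frac12\|\sum_{j\in L}c_j\|$.

Repeated substitution of $\mu=\mu K_t+e_t$ gives

$$\mu=\mu K_1\cdots K_T+\sum_{t=1}^Te_tK_{t+1}\cdots K_T.$$

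Only one path from $j$ to $j'$ updates coordinates $1,\dots,T$ in that order. Every entry of $K_1\cdots K_T$ is therefore at most $2^{-T}$. Multiply the last display by the column vector $f$. Use the entry bound for the first term and the row-sum bound for the others. □

**Lemma A3.** Let $R$ be a polynomial map on $\mathcal X^T$ whose components each have at most $k$ nonconstant monomials, all of order at most $r$. Let $\rho$ be the maximal rank of its Jacobian, and let $x\in\mathcal X$ have nonzero coordinates. If $T>\rho\ell$, then the restriction of $R$ to some face attains rank $\rho$.

**Proof.** Assume $\rho\ge1$, and choose a $\rho\times\rho$ minor $J$ that is not the zero polynomial. Let $Z_0$ be the set of periods to which its differentiation variables belong, so that $|Z_0|\le\rho$.

Expand $J$ by linearity in its rows, choosing one nonconstant monomial from each of the $\rho$ components. The Jacobian minor of $\rho$ monomials is a scalar multiple of a single monomial. Hence $J$ has at most $k^\rho$ terms.

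A choice contributes only if each chosen monomial involves a period in $Z_0$. Each term of $J$ therefore involves at most $\rho(r-1)$ periods outside $Z_0$.

Let $Z$ be the set of $t\notin Z_0$ for which $J$ vanishes identically on face $t$. Apply (11) and Lemma A1 in a monomial dictionary large enough to contain $J$. This gives $2^{|Z|}\le k^\rho$ and $|Z|\le\rho(r-1)$. Consequently,

$$|Z_0|+|Z|\le\rho\big(1+\min\{\log_2k,\,r-1\}\big)=\rho\ell<T.$$

For $t\notin Z_0\cup Z$, the minor $J$ uses only derivatives along face $t$ and is nonzero somewhere on that face. □

**Lemma A4.** Suppose the restriction of a polynomial map $R$ to a face attains the maximal rank $\rho$ of $R$. If $H$ is real analytic and $H\circ R$ vanishes on that face, then $H\circ R=0$ on $\mathcal X^T$.

**Proof.** Let $w^0$ be a point of the face where rank $\rho$ is attained. Near $w^0$, the rank of $R$ is constant. By the constant rank theorem, $R$ maps a small neighborhood of $w^0$ onto a $\rho$-dimensional manifold.

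The restriction of $R$ to the face is a submersion into this manifold at $w^0$. Its image therefore contains a relative neighborhood of $R(w^0)$. Thus every $w$ near $w^0$ has $R(w)=R(w')$ for some $w'$ on the face. The analytic function $H\circ R$ vanishes on an open set, and so on the connected set $\mathcal X^T$. □

**Lemma A5.** Let Assumption 4.1 hold and put $\varepsilon=2^{-T-2}$. Let $\Delta_j\in L^2(\nu)$ for $j\in\mathcal J$, and put $\mu_j=\|\Delta_j\|_{(j)}$. For every $S\subseteq\mathcal J\setminus\{0\}$ with $|S|\le k$,

$$2\mu(S)+\mu_0\le(1-\varepsilon)\mu(\mathcal J)+C\sqrt k\,\big(E\|h_\Delta\|_n^2\big)^{1/2},$$

where $C$ depends only on $T$ and $B$.

**Proof.** Set $\Delta_j=0$ outside $\mathcal J$. For a $t$-line $L$, let $D_L=\sum_{j\in L}\Delta_j\psi_{j_t}$. Let $D^2=\sum_L\|D_L\|^2$, summing over lines in all directions.

The Gram matrix of the products in (11) is a $(T-1)$-fold Kronecker power, so its smallest eigenvalue is at least $B^{-(T-1)}$. Together with the lower bound on the density, this gives

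$$E\|h_\Delta\|_n^2\ge B^{-T}D^2.$$

It therefore suffices to prove the inequality with $D$ in place of $(E\|h_\Delta\|_n^2)^{1/2}$.

*Case A.* For each $j\in S\cup\{0\}$, choose $t$ with $j_t=0$, and let $L(j)$ be the $t$-line through $j$. These lines are distinct. Every other point of $L(j)$ has order $|j|+1$. Since $\psi_0=1$ and $|\psi_a|\le1$,

$$\mu_j\le C\|D_{L(j)}\|+\frac1{4T}\,\mu\big(L(j)\setminus\{j\}\big).$$

Each index lies on at most $T$ of these lines. Summing over $j$ gives

$$\mu(S)+\mu_0\le C\sqrt k\,D+\tfrac14\mu(\mathcal J),$$

which implies the claim.

*Case B.* Let $\mathcal B$ be the smallest product set containing $S\cup\{0\}$. At most $T(k+1)^{T-1}$ lines meet $\mathcal B$, and this number is bounded in terms of $T$.

Put $c_j=\Delta_j\bar V_j$, so that $\|c_j\|=\mu_j$ and $\|\sum_{j\in L}c_j\|\le\|D_L\|$. A point outside $\mathcal B$ lies on at most one line that meets $\mathcal B$. Indeed, it must then have exactly one coordinate out of range, and the line must run in that direction. Hence

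$$\sum_{L:\,L\cap\mathcal B\ne\emptyset}\Big\|\sum_{j\in L\cap\mathcal B}c_j\Big\|\le CD+\mu(\mathcal J\setminus\mathcal B).$$

Apply Lemma A2 on $\mathcal B$ with $f=2\cdot1_S+1_{\{0\}}$. Here $\max f\le2$ and $\sum_jf_j\le2k+1\le2^T-1$. Writing $X=2\mu(S)+\mu_0$, we obtain

$$X\le\mu(\mathcal J)-2^{-T}\mu(\mathcal B)+CD.$$

Since $\mu(\mathcal B)\ge X/2$, it follows that $(1+2^{-T-1})X\le\mu(\mathcal J)+CD$. Finally, $(1+2^{-T-1})^{-1}\le1-\varepsilon$. □

## B Additional lemmas

**Lemma B1** (Hoeffding, 1963). If independent random variables $X_i$ lie in intervals of lengths $b_i$, then

$$\Pr\Big(\Big|\sum_i(X_i-EX_i)\Big|\ge y\Big)\le2\exp\Big(-2y^2\Big/\sum_ib_i^2\Big).$$

**Lemma B2** (Tropp, 2012, Theorem 1.4). Let $Z_i$ be independent, centered, symmetric $M\times M$ matrices. Suppose $\|Z_i\|_{\mathrm{op}}\le b$ and $\|\sum_iEZ_i^2\|_{\mathrm{op}}\le v$. Then

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|_{\mathrm{op}}\ge y\Big)\le2M\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$

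**Lemma B3.** Every $u\in\mathcal G$ satisfies $\sup|u|\le C\sqrt M\|u\|$ and $\|\partial_1u\|\le CM^{1/d}\|u\|$. If $\gamma$ has Hölder norm of order $s$ at most $B$, then some $u\in\mathcal G$ satisfies

$$\sup|u-\gamma|\le CM^{-s/d},\qquad\sup|\partial_1u-\partial_1\gamma|\le CM^{-(s-1)/d}.$$

*Remark.* The first two bounds follow from equivalence of norms on polynomials over one cell, after rescaling. For the last two, take the Taylor polynomial at the center of each cell.

**Lemma B4** (Stone, 1982). Consider binary regression with $n$ independent observations and uniform design on $\mathcal X$. Let the regression function range over a Hölder ball of order $s>1$ around $1/2$. No estimator has $L^2$ error $o_P(n^{-s/(2s+d)})$ uniformly over the ball. For a first partial derivative, the same holds with $n^{-(s-1)/(2s+d)}$.
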